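# Best possible Wasserstein rates for the normal approximation of empirical autocovariances of white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close to normal the standardized lag-$k$ empirical autocovariance of $n$ i.i.d. observations can be, when the law of the noise is chosen as favourably as possible. For $1\le k\le n/5$, the smallest Wasserstein distance over all laws with mean zero and variance one is of exact order $n^{-3}$. The exponent is not monotone in the lag: the order is $n^{-5}$ near $k=n/4$ and again $n^{-3}$ near $k=n/3$. Exact normality is possible if and only if $k\ge n/2$. The same holds for the Kolmogorov distance. For a fixed law and a fixed lag, the best order is $n^{-2}$. It requires kurtosis $3\sqrt2-3$, and we find the optimal Wasserstein constant. The main tool is an inverse theorem, valid under second moments alone, which reduces the question to a truncated moment problem.

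## 1 Introduction

An error bound for a normal approximation says how large the error can be. One may also ask how small it can be. For the sample mean the answer is zero, since the data may be Gaussian. We study this question for the empirical autocovariance of i.i.d. noise

1. when the law of the noise may be tuned to the sample size and the lag, and
2. when the law is fixed.

Let $\mathcal P$ be the set of laws on $\mathbb R$ with mean zero and variance one, and let $X_1,X_2,\dots$ be i.i.d. with law $\mu\in\mathcal P$. For $1\le k<n$, put
$$
\hat\gamma(k)=\frac1n\sum_{t=1}^{n-k}X_tX_{t+k},\qquad N=n-k,\qquad S=n\hat\gamma(k),\qquad W=\frac S{\sqrt N}.
$$
Then $W$ has mean zero and variance one. The Wasserstein distance $d_{\rm W}$ and the Kolmogorov distance $d_{\rm K}$ are the $L^1$ and $L^\infty$ distances between distribution functions. With $Z$ standard normal and $d$ either of these distances, our object is
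$$
\Delta(n,k)=\inf_{\mu\in\mathcal P}d(W,Z).
$$

The question comes from the tables of Anastasiou and Kley (2023). They prove explicit Wasserstein bounds for empirical autocovariances and compare them with simulated distances for Gaussian, $t_{14}$ and $t_9$ innovations. For white noise at positive lags, their bound decays like $n^{-1/2}$, while the simulated distances decay roughly like $n^{-1}$. Gaussian noise does best, with distances $0.051$, $0.026$ and $0.014$ at lag one for $n=25$, $50$ and $100$. It is natural to ask which noise is best of all, and how good it is.

Earlier work gives upper bounds, or expansions for a given model. The rate $n^{-1/2}$ is known for broad classes of weakly dependent sums; see Dedecker and Rio (2008), Jirak, Wu and Zhao (2021) and, for recent refinements, Jirak (2026) and Hafouta and Leppänen (2026). Götze and Hipp (1983) give Edgeworth expansions of any order under moment assumptions and a conditional Cramér condition. Nourdin and Peccati (2015) obtain matching upper and lower bounds for Gaussian input. None of these results bounds $\Delta(n,k)$ from below, because the competing laws may be discrete, may lack third moments, and may change with $n$.

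Two results are closer to ours. Ibragimov (1967) showed for sums of i.i.d. variables with a fixed law that a fast rate forces higher moments to exist and to match the normal ones; see also Hall (1982). Our inverse theorem is in that spirit. Pinelis (2018) exhibited a symmetric law for which $X_1X_2$ is exactly normal. For this law, $W$ is normal whenever $k\ge n/2$, as is the empirical cross-covariance of two independent noises at any lag. An obstruction can therefore come only from the overlap of the products.

This paper makes three contributions. First, it reduces upper and lower bounds on $\Delta(n,k)$ to finite algebraic conditions, with no logarithmic loss and no extra assumption on the noise. Second, it solves these conditions, obtaining the orders $n^{-3}$ and $n^{-5}$ and the threshold $k=n/2$. Third, it solves the problem for a fixed law, including the constant.

Section 2 states the results. Section 3 works out the algebraic conditions, Section 4 proves the general criterion, and Section 5 discusses what remains open. Technical proofs are in the lettered sections at the end.

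## 2 Main results

### 2.1 The general criterion

Write $\kappa_j$ for the $j$th cumulant, $m_j=\mathbb EX_1^j$, $v_j=m_{2j}$, and
$$
P_\ell=X_1X_2+X_2X_3+\dots+X_\ell X_{\ell+1}.
$$
Let $k\le n/2$ and $\tau=k/N\in(0,1]$. Sorting the indices by their residue modulo $k$ shows that $S$ is a sum of $k$ independent variables distributed as $P_{\ell_1},\dots,P_{\ell_k}$. The lengths $\ell_s$ differ by at most one and have average $1/\tau$.

For a sequence $\beta=(\beta_\ell)_{\ell\ge1}$, put $\beta_0=\beta_{-1}=0$, $\beta_i''=\beta_i-2\beta_{i-1}+\beta_{i-2}$ and
$$
\mathcal A_\tau\beta=\sum_{i\ge1}\omega_i\beta_i'',\qquad \omega_i=(1-(i-1)\tau)_+ .
$$
We also allow $\tau=0$ if $\beta$ is eventually affine. The piecewise linear interpolant of $\beta$ is $\tilde\beta(y)=\sum_i(y-i+1)_+\beta_i''$. Hence $\mathcal A_\tau\beta=\tau\tilde\beta(1/\tau)$ for $\tau>0$, and $\mathcal A_0\beta=\lim\beta_\ell/\ell$. It follows that
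$$
\sum_{s=1}^k\beta_{\ell_s}=N\mathcal A_{k/N}\beta,\qquad\text{and}\qquad \mathcal A_\tau\beta\ge\inf_\ell\frac{\beta_\ell}{\ell}\ \text{ for real }\beta. \tag{2.1}
$$

For $\beta_\ell=\kappa_j(P_\ell)$, the number $\beta''_i$ is the sum of the joint cumulants of $X_{t_1}X_{t_1+1},\dots,X_{t_j}X_{t_j+1}$ over tuples with smallest index $1$ and largest index $i$. It vanishes for $i>j$, since the products are 1-dependent. For a centred law with $j$ moments, we can thus define
$$
K_j(\tau)=\mathcal A_\tau\big(\kappa_j(P_\ell)\big)_{\ell\ge1},\qquad \tau\in[0,1].
$$
This is a polynomial in $m_2,\dots,m_j$ whose coefficients are continuous in $\tau$. By (2.1),
$$
\kappa_j(W)=N^{1-j/2}K_j(k/N). \tag{2.2}
$$

**Lemma 2.1.**

(i) *If $K_3(\tau)=K_5(\tau)=\dots=K_{2q+1}(\tau)=0$, then $m_3=m_5=\dots=m_{2q+1}=0$.*

(ii) *For symmetric laws, $K_{2j}(\tau)$ is a polynomial in $v_1,\dots,v_j$. For nonnegative arguments, it is strictly increasing in $v_j$.*

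The proof is in Section A. For $q\ge2$ and $\tau\in[0,1]$, consider the following two conditions, in which $v_0=v_1=1$.

**(A$_q$)** The polynomial equations $K_4(\tau)=K_6(\tau)=\dots=K_{2q}(\tau)=0$ have a solution $(v_2,\dots,v_q)$ for which the Hankel matrices $(v_{i+j})_{0\le i,j\le q/2}$ and $(v_{i+j+1})_{0\le i,j\le(q-1)/2}$ are positive definite.

**(B$_q$)** Every symmetric $\mu\in\mathcal P$ with $v_{q+1}<\infty$ and $K_4(\tau)=\dots=K_{2q}(\tau)=0$ satisfies $K_{2q+2}(\tau)>0$.

**Theorem 2.2.** *Let $q\ge2$ and $\tau_0\in[0,1]$. There are positive constants $\varepsilon,c,C,n_0$ such that the following hold whenever $1\le k\le n/2$ and $|k/N-\tau_0|\le\varepsilon$.*

(i) *If* (A$_q$) *holds at $\tau_0$, then $\Delta(n,k)\le Cn^{-q}$.*

(ii) *If* (B$_q$) *holds at $\tau_0$ and $n\ge n_0$, then*
$$
d(W,\gamma+\sigma Z)\ge cn^{-q}\qquad\text{for all }\mu\in\mathcal P,\ \gamma\in\mathbb R,\ \sigma\ge\tfrac12 .
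$$

The proof is in Section 4. Part (ii) shows that recentring or rescaling the normal target does not help. In particular, it covers the normalization by the asymptotic variance used by Anastasiou and Kley.

### 2.2 The best rate as a function of the lag

The next proposition is proved in Section 3.

**Proposition 2.3.**

(a) (A$_3$) *holds for all $\tau\in[0,1]$.*

(b) (B$_3$) *holds for $\tau\in[0,1/4]$ and for $\tau=1/2$.*

(c) (A$_5$) *and* (B$_5$) *hold for $\tau=1/3$.*

(d) *For $\ell\ge2$, no $\mu\in\mathcal P$ makes $P_\ell$ normal.*

(e) *At $\tau=1$, every* (A$_q$) *holds. At each $\tau<1$, some* (B$_q$) *holds.*

**Theorem 2.4.** *There are absolute constants $c,C,\varepsilon>0$ such that, for both $d_{\rm W}$ and $d_{\rm K}$:*

(i) *$cn^{-3}\le\Delta(n,k)\le Cn^{-3}$ if $1\le k\le n/5$ or $|k/n-1/3|\le\varepsilon$. The upper bound holds for all $k$.*

(ii) *$cn^{-5}\le\Delta(n,k)\le Cn^{-5}$ if $|k/n-1/4|\le\varepsilon$.*

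(iii) *$\Delta(n,k)=0$ if and only if $k\ge n/2$.*

(iv) *$\Delta(n,k_n)$ decays faster than every power of $n$ if and only if $\liminf k_n/n\ge1/2$.*

**Proof.** We start with (iii). If $k\ge n/2$, the products in $S$ are independent, and the law of Pinelis makes $W$ normal.

Suppose that $k<n/2$ and $\Delta(n,k)=0$. The set $\mathcal P$ is tight, so a minimizing sequence has a weak limit point $\mu$. This law is centred, has variance at most one, and makes $W$ standard normal. Thus $m_2^2=\mathbb EW^2=1$ and $\mu\in\mathcal P$. By Cramér's (1936) theorem, the independent summands $P_{\ell_s}$ of the normal variable $S$ are normal. Since $N>k$, some $\ell_s\ge2$, contradicting Proposition 2.3(d).

The ratios $k/n=1/5,\,1/4,\,1/3,\,1/2$ correspond to $\tau=1/4,\,1/3,\,1/2,\,1$. For large $n$, parts (i) and (ii) follow from Theorem 2.2, Proposition 2.3(a)–(c) and compactness. Part (iii) handles the finitely many remaining pairs $(n,k)$. Part (iv) follows from Theorem 2.2, Proposition 2.3(e) and (iii), by passing to subsequences along which $k_n/n$ converges. ∎

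### 2.3 The best rate for a fixed law

Let $a_*=3\sqrt2-3\approx1.2426$. With $H_j$ the monic Hermite polynomials for the standard normal law, put
$$
\Gamma_k(b)=\mathbb E\left|\frac{k(a_*-1)}4H_3(Z)-\frac{b^2+30a_*b-630a_*+705}{720}H_5(Z)\right|.
$$

**Theorem 2.5.** *Fix $k\ge1$ and $\mu\in\mathcal P$. Then $n^2d_{\rm W}(W,Z)\to\infty$ unless*
$$
m_6<\infty,\qquad m_3=m_5=0,\qquad m_4=a_*. \tag{2.3}
$$
*Under (2.3), $\liminf n^2d_{\rm W}(W,Z)\ge\Gamma_k(m_6)$. If $\mu$ also has a bounded density with compact support, then $n^2d_{\rm W}(W,Z)\to\Gamma_k(m_6)$. Consequently,*
$$
\inf_{\mu\in\mathcal P}\ \liminf_{n\to\infty}\ n^2d_{\rm W}(W,Z)=\min_{b\ge a_*^2}\Gamma_k(b)>0 .
$$

The proof is in Section C.

**Remark 2.6.** The order $n^{-2}$ is attained by $X_1=\pm\sqrt V$, with an independent fair sign and $V$ uniform on $[1-s,1+s]$, where $s^2=9\sqrt2-12$. A fixed law loses a factor $n$ because the kurtosis that cancels $\kappa_4(W)$ depends on $k/N$.

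## 3 Examples: verifying the conditions

This section proves Proposition 2.3. Laws are symmetric unless stated otherwise, and we write $a=v_2$, $b=v_3$.

### 3.1 Computing the cumulants

The multinomial theorem gives
$$
\mathbb EP_\ell^{2j}=\sum_{e_1+\dots+e_\ell=j}\frac{(2j)!}{(2e_1)!\cdots(2e_\ell)!}\;v_{e_1}v_{e_1+e_2}\cdots v_{e_{\ell-1}+e_\ell}v_{e_\ell}. \tag{3.1}
$$
The joint law of the products $X_tX_{t+1}$ is invariant under changing the sign of any one of them. Their joint cumulants therefore vanish unless each product occurs an even number of times. So only $\omega_1,\dots,\omega_j$ enter $K_{2j}$, and (3.1) for $\ell\le4$ yields
$$
\begin{aligned}
K_4={}&a^2-3+6\omega_2(a-1),\\
K_6={}&b^2-15a^2+30+30\omega_2(ab-a^2-6a+6)+90\omega_3(a-1)^2,\\
K_8={}&E_1+\omega_2E_2+\omega_3E_3+2520\,\omega_4(a-1)^3,
\end{aligned} \tag{3.2}
$$
where
$$
\begin{aligned}
E_1&=v_4^2-28b^2-35a^4+420a^2-630,\\
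E_2&=56b(v_4-b)+70a^2(v_4-a^2)-1680a(b-a)-420(a-1)(2a^2+3a-21),\\
E_3&=420\{(b-a)^2+2a(a-1)(b-a)-24(a-1)^2\}.
\end{aligned}
$$

The positive root of $K_4=0$ lies in $(1,\sqrt3]$ and satisfies $6\omega_2(a-1)=3-a^2$. Since $\omega_3\le\omega_2^2$, the value of $K_6$ at $b=a^2$ is at most
$$
a^4-15a^2+30+5(3-a^2)(a^2-6)+\tfrac52(3-a^2)^2=-\tfrac32(a^2-5)^2<0 .
$$
So $K_6=0$ has a root $b>a^2$. The inequalities $a>1$ and $b>a^2$ are the Hankel conditions for $q=3$. This proves (a).

For the lower bounds, let $V=X_1^2$, $z=(b-a)/(a-1)$ and $Q=V^2-zV+z-a$. Then $\mathbb EQ=\mathbb E(VQ)=0$, and
$$
0\le\mathbb EQ^2=v_4-v_4^-,\qquad v_4^-:=a^2+(a-1)z^2. \tag{3.3}
$$

### 3.2 Lags up to $n/5$

Let $\tau\le1/4$ and $K_4=K_6=0$. Put $a=1+x$ and $z=3+t$. Then
$$
\omega_2=\frac{2-2x-x^2}{6x},\qquad\omega_3=2\omega_2-1,\qquad\omega_4=3\omega_2-2 .
$$
The first expression decreases in $x>0$, and $\omega_2\in[3/4,1]$. Hence $x\in[0.24,0.3]$. Substitution in (3.2) gives
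$$
K_6=x^2t^2+(10+2x-7x^2-5x^3)\,t-(14-98x+164x^2+45x^3).
$$
On this interval the coefficient of $t$ exceeds $9$. The last bracket is at least $14-98x+173x^2>0$. It is convex and below $0.6$ at both endpoints, hence below $0.6$ throughout. By Lemma 2.1(ii), the relevant root satisfies $0<t<0.1$.

By the same lemma and (3.3), it suffices to prove $K_8>0$ at $v_4=v_4^-$. There
$$
\begin{aligned}
E_1={}&-272+498x-115x^2-118x^3-34x^4+(-44x-92x^2+12x^3)t\\
&+(2x+30x^2+2x^3)t^2+12x^2t^3+x^2t^4,\\
E_2={}&x\{2702-5096x+14x^2+(-980+672x+476x^2)t+(126+644x+70x^2)t^2+56xt^3\},\\
E_3={}&420x^2\{6x-9+(8+2x)t+t^2\}.
\end{aligned}
$$
All terms of degree at least two in $t$ are nonnegative. Dropping them gives $3K_8\ge R_0(x)+tR_1(x)$, where
$$
\begin{aligned}
R_0&=1886-13864x+34914x^2-29320x^3-6409x^4,\\
R_1&=-980+8240x-15102x^2-8336x^3-1078x^4 .
\end{aligned}
$$
For $x\ge0$ we have $R_0'\le-13864+69828x-87960x^2<0$, because $69828^2<4\cdot13864\cdot87960$. Thus $R_0(x)\ge R_0(0.3)>25$. The function $R_1$ is concave, with $R_1(0.24)>0$ and $R_1(0.3)>-101$. Therefore $3K_8>25-10.1>0$, which is (B$_3$).

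### 3.3 The lags $n/3$ and $n/4$

We have $K_j(1/\ell)=\kappa_j(P_\ell)/\ell$. At $\tau=1/\ell$, the conditions therefore compare $\mathbb EP_\ell^{2j}$ with the normal moments $(2j-1)!!\,\ell^j$. The decimals below come from solving quadratic equations and are rounded to the digits shown.

For $\ell=2$, the equations are $2a^2+6a=12$ and $2b^2+30ab=120$. They give $a=1.372281$, $b=2.589176$ and $v_4^-=5.8609$. By (3.3),
$$
\mathbb EP_2^8=2v_4^2+(56b+70a^2)v_4>1690>1680=105\cdot2^4 .
$$
This completes (b).

For $\ell=3$, the equations of (A$_5$) are
$$
\begin{aligned}
3a^2+12a+6&=27,\\
3b^2+60ab+120a^2&=405,\\
3v_4^2+(112b+140a^2)v_4+476b^2+70a^4+840a^2b&=8505,\\
3v_5^2+(180v_4+840ab)v_5+1350v_4^2+3570a^2b^2+8820abv_4&=229635 .
\end{aligned}
$$
Table 1 lists their positive solution and the thresholds required for positive definiteness. Every threshold is exceeded, so (A$_5$) holds.

**Table 1.** The solution for $\tau=1/3$.

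| Moment | Value | Hankel threshold |
|---|---|---|
| $a$ | $1.316625$ | $1$ |
| $b$ | $2.293702$ | $a^2=1.733501$ |
| $v_4$ | $4.76839$ | $v_4^-=4.74868$ |
| $v_5$ | $11.4799$ | $b^2+(v_4-ab)^2/(b-a^2)=10.718$ |

For any law with these moments, $z=3.085915$, $\mathbb EQ^2<0.02$, and
$$
\mathbb E(V^3Q)=v_5-zv_4+(z-a)b>0.82 .
$$
The Cauchy–Schwarz inequality gives $v_6>0.82^2/0.02>33$. By (3.1),
$$
\begin{aligned}
\mathbb EP_3^{12}={}&3v_6^2+(264v_5+1980av_4+1848b^2)\,v_6\\
&+3102v_5^2+35640a^2v_4^2+924b^4+33660av_4v_5+27720b^2(av_4+v_5).
\end{aligned}
$$
The coefficient of $v_6$ exceeds $25\,000$, and the second line exceeds $6\,850\,000$. Hence
$$
\mathbb EP_3^{12}>7\,675\,000>7\,577\,955=10395\cdot3^6 .
$$
This is (B$_5$), and (c) is proved.

### 3.4 The remaining lags

Suppose that some $\mu\in\mathcal P$, not necessarily symmetric, makes $P_\ell$ normal for an $\ell\ge2$. By the tail inequality of Lemma 4.2 below, $\mu$ has all moments. Then $K_j(1/\ell)=0$ for all $j\ge3$. By Lemma 2.1(i), $\mu$ has the same moments as its symmetrization. This contradicts (b) if $\ell\ne3$ and (c) if $\ell=3$, proving (d).

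At $\tau=1$, the law of Pinelis satisfies $K_j=0$ for all $j\ge3$. Its support is infinite, so its Hankel matrices are positive definite. Thus every (A$_q$) holds.

The case $\tau=0$ of (e) is covered by (b). Suppose that $0<\tau<1$ and every (B$_q$) fails. Then for each $q$, some symmetric law in $\mathcal P$ solves $K_4=\dots=K_{2q}=0$. By Lemma 2.1(ii), these equations determine $v_2,\dots,v_q$. A weak limit point of these laws therefore has all moments and solves all the equations.

Let $\ell=\lceil1/\tau\rceil\ge2$, and let $M$ and $M'$ be the formal moment generating series of $P_\ell$ and $P_{\ell-1}$ under this law. Since $\mathcal A_\tau\beta=\alpha\beta_\ell+\alpha'\beta_{\ell-1}$ with $\alpha>0$ and $\alpha'\ge0$, we have
$$
M(t)^\alpha M'(t)^{\alpha'}=e^{t^2/2}
$$
as formal series. If $\alpha'=0$, then $P_\ell$ has normal moments, contradicting (d).

Otherwise, raise the identity to the power $s=j/\min(\alpha,\alpha')$, a device from the theory of $\alpha$-decompositions. Both exponents are now at least $j$. In the binomial expansions in powers of $M-1$ and $M'-1$, all terms of degree at most $2j$ in $t$ are therefore nonnegative. So the coefficients of $t^{2j}$ in $M$ and $M'$ are at most $(s/2)^j/j!\le C^j$, and both series converge near zero.

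We now use the theorem of Zinger and Linnik (1955); see also Lukacs (1970). It states that if characteristic functions $f_1,f_2$ and numbers $\alpha_1,\alpha_2>0$ satisfy $f_1(u)^{\alpha_1}f_2(u)^{\alpha_2}=e^{-u^2/2}$ near zero, then $f_1$ and $f_2$ are normal. Again $P_\ell$ is normal, contradicting (d). This proves (e). ∎

## 4 Proof of Theorem 2.2

We first state five lemmas, which are proved in Section B. Let $\mathcal F_B$ be the set of laws in $\mathcal P$ with a density bounded by $B$ and supported in $[-B,B]$. Let $\psi_\ell$ and $\Psi$ be the continuous logarithms, vanishing at zero, of the characteristic functions of $P_\ell$ and $S$. Put $\chi_i=\psi_i-2\psi_{i-1}+\psi_{i-2}$, with $\psi_0=\psi_{-1}=0$. By (2.1),
$$
\Psi/N=\sum_{i\ge1}\omega_i\chi_i. \tag{4.1}
$$

**Lemma 4.1.** *There is an absolute constant $C_0$ such that, for $\mu\in\mathcal P$ and $|u|\le1/(2C_0)$, all $\psi_\ell(u)$ are defined and $|\chi_i(u)|\le(C_0|u|)^{i-2}$ for $i\ge3$. If $\mu\in\mathcal F_B$, then $\psi_\ell$ is analytic, with $|\psi_\ell|\le C_0\ell$, on a disc $|u|\le u_1$ that depends only on $B$.*

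**Lemma 4.2.** *For $\mu\in\mathcal P$, $\ell\ge1$ and $y\ge3\sqrt\ell$,*
$$
\mathbb P(|P_\ell|>y)\ge\frac{\ell}{320}\,\mathbb P(|X_1X_2|>6y).
$$

The lower bound uses functionals that act as cumulants but require no moments. Let $r=2q+2$. Let $\rho$ be the characteristic function of a symmetric $C_c^\infty$ density with variance $2$, and define
$$
G_j(x)=x^j\rho(x)\quad(2\le j<r),\qquad G_r(x)=(1-\rho(x))^{r/2}.
$$
Then $G_j(x)=x^j+O(|x|^{j+2})$ at zero, and
$$
|G_j(x)|\le C\min(1,|x|)^j,\qquad G_r(x)\ge c\min(1,|x|)^r. \tag{4.2}
$$
Also, $G_j(x)=\int g_j(\xi)(e^{\mathrm i\xi x}-1)\,d\xi$ for some $g_j\in C_c^\infty$. With $h=N^{-1/2}$, put
$$
L_jf=h^{-j}\int g_j(\xi)f(h\xi)\,d\xi .
$$
This functional annihilates $u,\dots,u^{j-1}$ and maps $(\mathrm iu)^j/j!$ to $1$.

**Lemma 4.3.** *Let $2\le j\le r$, and let $T$ have characteristic function $\phi_T$ and satisfy $\mathbb E|T|\le B$. Put $\bar T=T\,1\{|T|\le1/h\}$ and $M=1+\mathbb E\min(|T|,1/h)^j$. For small $h$,*
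$$
L_j\log\phi_T=h^{-j}\,\mathbb EG_j(hT)+\kappa_j(\bar T)-\mathbb E\bar T^j+O(hM),
$$
*and $\kappa_j(\bar T)-\mathbb E\bar T^j=O(M^{(j-2)/(j-1)})$. The constants depend only on $B$, $r$ and $\rho$.*

**Lemma 4.4.** *Suppose that $\delta:=d(W,\gamma+\sigma Z)\to0$ along a sequence with $N\to\infty$, where $\mu$, $k$, $\gamma$ and $\sigma$ may vary. Then $\gamma$ and $\sigma$ are bounded, and*
$$
L_2(\Psi/N)=\sigma^2+O(\delta),\qquad L_j(\Psi/N)=O(N^{j/2-1}\delta)\quad(3\le j\le r).
$$

**Lemma 4.5.** *Consider a sequence with $N\to\infty$, $k\le n/2$ and laws in a fixed $\mathcal F_B$. Suppose that $N^q\kappa_j(W)\to\eta_j$ for $3\le j\le2q+2$. Let $F_W$ be the distribution function of $W$, and let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Then, in $L^1$ and in $L^\infty$,*
$$
N^q(F_W-\Phi)\to-\varphi\sum_{j=3}^{2q+2}\frac{\eta_j}{j!}H_{j-1}.
$$

The main step is the following inverse theorem. Its last conclusion is only an inequality, because mass escaping to infinity can contribute to the $r$th cumulant. That contribution is nonnegative, which is why (B$_q$) prescribes a sign.

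**Proposition 4.6.** *Consider a sequence with $n\to\infty$, $k\le n/2$, $k/N\to\tau_0$, $\mu_n\in\mathcal P$ and $\sigma_n\ge1/2$. Suppose that*
$$
\delta_n=d(W,\gamma_n+\sigma_nZ)=O(n^{-q}).
$$
*Then a subsequence of $\mu_n$ converges weakly to a centred nondegenerate law $\mu$ with $m_r<\infty$ and $K_j(\tau_0)=0$ for $3\le j<r$. If $\delta_n=o(n^{-q})$, then also $K_r(\tau_0)\le0$.*

**Proof.** We pass to subsequences freely. Assume that $\mu_n\Rightarrow\mu$ and $\sigma_n\to\sigma\ge1/2$. The law $\mu$ is centred, since the second moments are bounded.

By Lemma 4.1, $\sum_{i>r+2}|L_j\chi_i|=O(h)$ for $j\le r$. Together with (4.1), this gives the following principle.

$(\ast)$ If $B_n\ge1$ and the finite limit $\beta_\ell=\lim L_j\psi_\ell/B_n$ exists for each $\ell$, then $\beta$ is eventually affine and $L_j(\Psi/N)/B_n\to\mathcal A_{\tau_0}\beta$.

**Bound on the truncated moments.** Put $M_\ell=\mathbb E_{\mu_n}\min(|P_\ell|,1/h)^r$. Integrate Lemma 4.2 against $ry^{r-1}\,dy$ for a lower bound, and use Minkowski's inequality for an upper bound. This gives
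$$
\frac{\ell}{320}\Big(6^{-r}M_1-(3\sqrt\ell)^r\Big)\le M_\ell\le\ell^rM_1. \tag{4.3}
$$
Suppose that $M_1\to\infty$. For each fixed $\ell$, Lemma 4.3 gives
$$
L_r\psi_\ell=h^{-r}\,\mathbb EG_r(hP_\ell)+o(M_1).
$$
By (4.2), (4.3) and a diagonal argument, $L_r\psi_\ell/M_1\to\beta_\ell\ge c\ell$, with $c>0$ independent of $\ell$. By $(\ast)$ and (2.1), $L_r(\Psi/N)/M_1$ has a limit of at least $c$. This is impossible, since $L_r(\Psi/N)=O(N^q\delta_n)=O(1)$ by Lemma 4.4.

Hence $M_1$ is bounded, and so is each $M_\ell$. Fatou's lemma gives $m_r^2=\mathbb E_\mu P_1^r<\infty$.

**Cumulants of order below $r$.** Let $j<r$. The variables $\min(|P_\ell|,1/h)^j$ are now uniformly integrable. Also, $h^{-j}G_j(hx)\to x^j$ locally uniformly. By (4.2) and Lemma 4.3, $L_j\psi_\ell$ converges to $\kappa_j(P_\ell)$, computed under $\mu$.

Apply $(\ast)$ with $B_n=1$, and then Lemma 4.4. We obtain $K_j(\tau_0)=0$ for $3\le j<r$. For $j=2$ we obtain $m_2^2=K_2(\tau_0)=\sigma^2>0$.

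**The cumulant of order $r$.** The difference $\kappa_r(\bar P_\ell)-\mathbb E\bar P_\ell^r$ is a polynomial in moments of order below $r$. It therefore converges to $\kappa_r(P_\ell)-\mathbb E_\mu P_\ell^r$. Since $G_r\ge0$, Fatou's lemma gives
$$
\liminf h^{-r}\,\mathbb EG_r(hP_\ell)\ge\mathbb E_\mu P_\ell^r .
$$
By Lemma 4.3, the bounded sequences $L_r\psi_\ell$ converge along a diagonal subsequence to limits $\beta_\ell\ge\kappa_r(P_\ell)$. By (2.1) and $(\ast)$,
$$
K_r(\tau_0)\le\mathcal A_{\tau_0}\beta=\lim L_r(\Psi/N).
$$
If $\delta_n=o(n^{-q})$, the right side is zero by Lemma 4.4. ∎

**Proof of Theorem 2.2(ii).** If the assertion fails, there is a sequence as in Proposition 4.6 with $\delta_n=o(n^{-q})$. Rescale its limit law to have variance one. This multiplies each $K_j$ by a positive number. By Lemma 2.1(i), symmetrizing the law leaves its first $2q+2$ moments unchanged. The resulting law violates (B$_q$). ∎

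**Proof of Theorem 2.2(i).** Let $\mathcal H$ be the open set of vectors $(v_2,\dots,v_q)$ satisfying the Hankel conditions. By the truncated Stieltjes moment theorem, positive definiteness of the two matrices implies that $v_0,\dots,v_q$ are the moments of a finitely supported measure on $[0,\infty)$; see Curto and Fialkow (1991). Taking square roots with a random sign shows that each point of $\mathcal H$ comes from a finitely supported symmetric law in $\mathcal P$.

Let $v\in\mathcal H$ be the solution in (A$_q$). Choose a simplex in $\mathcal H$ with $v$ in its interior. Convolve the laws at its vertices with a narrow centred uniform law, and restandardize them. The vertices move only slightly. Mixtures of the new laws are symmetric, lie in a fixed $\mathcal F_B$, and realize a whole neighbourhood of $v$.

By Lemma 2.1(ii), the equations $K_4(\tau)=\dots=K_{2q}(\tau)=0$ can be solved successively for $\tau$ near $\tau_0$, and the solution tends to $v$ as $\tau\to\tau_0$. For $k/N$ near $\tau_0$, choose a mixture that realizes this solution. By (2.2), $\kappa_j(W)=0$ for $3\le j\le2q+1$, and $N^q\kappa_{2q+2}(W)$ is bounded. Lemma 4.5, applied along subsequences, shows that $N^qd(W,Z)$ is bounded. ∎

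## 5 Discussion

The overlap of neighbouring products limits how close to normal an empirical autocovariance can be. At lags up to $n/5$, the noise can be chosen to cancel the cumulants of orders three to seven, but the Cauchy–Schwarz inequality then forces the eighth to be positive. Near $k=n/4$ this obstruction narrowly fails, and the next one appears at order twelve.

Three questions remain open. Between $k/n=1/5$ and $k/n=1/2$, we have found the exact order only near $1/4$ and $1/3$. The constant in the lower bounds of Theorem 2.4 comes from a compactness argument, so it is not explicit. Finally, we do not know whether a similar limit holds over all linear processes when the autocovariance is exactly centred and scaled.

## References

Anastasiou, A. and Kley, T. (2023). Wasserstein distance bounds on the normal approximation of empirical autocovariances and cross-covariances under non-stationarity and stationarity. arXiv:2305.04290.

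Cramér, H. (1936). Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.* 41.

Curto, R. and Fialkow, L. (1991). Recursiveness, positivity, and truncated moment problems. *Houston J. Math.* 17.

de la Peña, V. and Montgomery-Smith, S. (1995). Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Ann. Probab.* 23.

Dedecker, J. and Rio, E. (2008). On mean central limit theorems for stationary sequences. *Ann. Inst. H. Poincaré Probab. Statist.* 44.

Götze, F. and Hipp, C. (1983). Asymptotic expansions for sums of weakly dependent random vectors. *Z. Wahrsch. Verw. Gebiete* 64.

Hafouta, Y. and Leppänen, J. (2026). Optimal CLT error bounds in the second order Wasserstein metric via Stein's method for weakly dependent sequences. arXiv:2610.30352.

Hall, P. (1982). *Rates of Convergence in the Central Limit Theorem.* Pitman.

Ibragimov, I. A. (1967). On the Chebyshev–Cramér asymptotic expansions. *Theory Probab. Appl.* 12.

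Jirak, M. (2026). Optimal nonuniform Berry–Esseen bound with sharp weak dependence. arXiv:2612.00524.

Jirak, M., Wu, W. B. and Zhao, O. (2021). Sharp connections between Berry–Esseen characteristics and Edgeworth expansions for stationary processes. *Trans. Amer. Math. Soc.* 374.

Lukacs, E. (1970). *Characteristic Functions*, 2nd ed. Griffin.

Nagaev, S. V. (1957). Some limit theorems for stationary Markov chains. *Theory Probab. Appl.* 2.

Nourdin, I. and Peccati, G. (2015). The optimal fourth moment theorem. *Proc. Amer. Math. Soc.* 143.

Pinelis, I. (2018). The exp-normal distribution is infinitely divisible. arXiv:1803.09838.

Zinger, A. A. and Linnik, Yu. V. (1955). On an analytic generalization of a theorem of Cramér and its application. *Vestnik Leningrad. Univ.* 10.

# Supporting Information

## A Proof of Lemma 2.1

(i) Let $j$ be odd, and suppose that the odd moments of order below $j$ vanish. Consider a monomial $\prod_t(X_tX_{t+1})^{e_t}$ with $\sum e_t$ odd and at most $j$. Let $s\le s'$ be the first and last indices at which $e_t$ is odd. Then $X_s$ and $X_{s'+1}$ have the odd exponents $e_{s-1}+e_s$ and $e_{s'}+e_{s'+1}$. The expectation vanishes unless both equal $j$, which forces $s=s'$ and $e_s=j$.

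Thus the odd moments of $P_\ell$ of order below $j$ vanish, and $\kappa_j(P_\ell)=\mathbb EP_\ell^j=\ell m_j^2$. So $K_j=m_j^2$, and induction applies.

(ii) The moment $v_j$ enters $\kappa_{2j}(P_\ell)$ only through (3.1), where it contributes
$$
\ell v_j^2+(\ell-1)v_jD_j,\qquad D_j=\sum_{i=1}^{j-1}\binom{2j}{2i}v_iv_{j-i}\ge0 .
$$
Its contribution to $K_{2j}$ is therefore $v_j^2+(1-\tau)v_jD_j$. ∎

## B Proofs of the lemmas in Section 4

### B.1 Proof of Lemma 4.1

We use the spectral method of Nagaev (1957). Let $T_u$ be the operator on $L^2(\mu)$ with kernel $e^{\mathrm iuxy}$, so that $\mathbb Ee^{\mathrm iuP_\ell}=\langle T_u^\ell1,1\rangle$. The operator $T_0$ is the orthogonal projection onto the constants. The Hilbert–Schmidt bound gives
$$
\epsilon:=\|T_u-T_0\|\le|u|\,\|X_1X_2\|_2=|u|.
$$

The resolvent of $T_0$ has norm $2$ on the circle $|\zeta-1|=1/2$. If $\epsilon$ is below an absolute constant, the Riesz projection $\Pi$ of $T_u$ for this circle has rank one, and $\|\Pi-T_0\|\le C\epsilon$. Hence $T_u=\lambda\Pi+R$, with $\Pi R=R\Pi=0$ and $|\lambda-1|+\|R\|\le C\epsilon$. Put $p=\langle\Pi1,1\rangle=1+O(\epsilon)$. Then
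$$
\psi_\ell=\ell\log\lambda+\log p+\log\Big(1+\frac{\langle R^\ell1,1\rangle}{p\lambda^\ell}\Big).
$$
The last term is $O((C\epsilon)^\ell)$, and taking second differences proves the first claim.

If $\mu\in\mathcal F_B$, then $T_u$ is entire in $u$ and $\epsilon\le e^{B^2|u|}-1$. The same formula proves the second claim. ∎

### B.2 Proof of Lemma 4.2

The case $\ell=1$ is trivial, so let $\ell\ge2$. Form $P'_\ell$ by replacing the variables $X_t$ of even index with independent copies $X_t'$. Given the variables of odd index, $P_\ell-P_\ell'$ is a sum of independent symmetric terms. These include
$$
\zeta_t=(X_t-X'_t)(X_{t-1}+X_{t+1}),\qquad t\equiv2\ (\mathrm{mod}\ 4),\quad t\le\ell .
$$
Lévy's inequality gives
$$
\mathbb P(\max|\zeta_t|>2y)\le2\,\mathbb P(|P_\ell-P'_\ell|>2y)\le4\,\mathbb P(|P_\ell|>y).
$$
Unconditionally, the $\zeta_t$ are i.i.d., and their number lies between $\ell/5$ and $\ell$. By Chebyshev's inequality, $p:=\mathbb P(|\zeta_2|>2y)\le y^{-2}\le1/\ell$. The left side above is therefore at least $\ell p/10$, and $\mathbb P(|P_\ell|>y)\ge\ell p/40$.

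Following de la Peña and Montgomery-Smith (1995), write
$$
2X_1=(X_1+X_3)+(X_1+X_5)-(X_3+X_5).
$$
This gives $\mathbb P(|(X_2-X_2')X_1|>3y)\le3p$.

If $|X_1X_2|>6y$, then one factor exceeds $4$ in modulus. If $|X_2|>4$ and $|X'_2|\le2$, then $|X_2-X_2'|\ge|X_2|/2$. Since $\mathbb P(|X_2'|\le2)\ge3/4$, we get
$$
\mathbb P(|X_1X_2|>6y)\le2\cdot\tfrac43\cdot3p=8p .
$$
Combining the two bounds proves the lemma. ∎

### B.3 Proof of Lemma 4.3

Put $A=M^{1/(j-1)}\ge1$ and $\nu_i=\mathbb E\bar T^i$. Since $M\le1+Bh^{1-j}$, we have $hA\le C$. Hölder's inequality between the first and $j$th moments gives $|\nu_i|\le CA^{i-1}$ for $1\le i\le j$. A product of at least two of the $\nu_i$, with indices summing to $J$, is therefore $O(A^{J-2})$. Taking $J=j$ proves the second claim.

Let $U(u)=\sum_{i=1}^j\nu_i(\mathrm iu)^i/i!$. For $|u|\le Ch$, both $U$ and $\phi_T-1$ are $O(h)$, and
$$
|\phi_T-1-U|\le2\,\mathbb P(|T|>1/h)+\mathbb E|u\bar T|^{j+1}=O(h^jM).
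$$
The derivative of $\log(1+w)-w$ is $O(|w|)$ near zero. Hence
$$
\log\phi_T=(\phi_T-1)+\sum_{s=2}^j\frac{(-1)^{s-1}}sU^s+O(h^{j+1}M).
$$
In the sum, the terms of degree $J>j$ are $O(h^JA^{J-2})=O(h^{j+1}M)$. The term of degree $j$ is $(\kappa_j(\bar T)-\nu_j)(\mathrm iu)^j/j!$, and $L_j$ annihilates the terms of lower degree. Finally, $L_j(\phi_T-1)=h^{-j}\mathbb EG_j(hT)$. ∎

### B.4 Proof of Lemma 4.4

The laws of $W$ are tight, hence so are those of $\gamma+\sigma Z$. This bounds $\gamma$ and $\sigma$.

Let $D$ be the difference of the two distribution functions, and let $\phi_W$ and $\phi_0$ be the two characteristic functions. Then
$$
\phi_W(\xi)-\phi_0(\xi)=-\mathrm i\xi\int e^{\mathrm i\xi x}D(x)\,dx .
$$
By Chebyshev's inequality, $|D(x)|\le Cx^{-2}$. So $\|D\|_1=O(\delta^{1/2})$ for either choice of $d$. On the support of $g_j$, it follows that
$$
\Psi(h\xi)=\mathrm i\gamma\xi-\frac{\sigma^2\xi^2}2+\frac{\phi_W(\xi)-\phi_0(\xi)}{\phi_0(\xi)}+O(\delta).
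$$
The integral of the third term against $g_j$ equals $\int D(x)J(x)\,dx$, where $J$ is the Fourier transform of $-\mathrm i\xi g_j/\phi_0$. The functions $J$ are bounded in both $L^1$ and $L^\infty$, so this integral is $O(\delta)$. The integral of the first two terms against $g_j$ is $\sigma^2$ for $j=2$ and zero for $j\ge3$. Multiplying by $h^{-j}/N=N^{j/2-1}$ gives the result. ∎

### B.5 Proof of Lemma 4.5

The Fourier transform of $F_W-\Phi$ is
$$
\hat D(\xi)=\frac{\phi_W(\xi)-e^{-\xi^2/2}}{-\mathrm i\xi}.
$$
We use the inequalities $\|f\|_\infty\le\|\hat f\|_1$ and $\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)$.

By Lemma 4.1 and Cauchy's estimates, $|\kappa_j(W)|/j!\le C_0N(u_1\sqrt N)^{-j}$. Write $\phi_W(\xi)=\exp(-\xi^2/2+R(\xi))$. For a small $u_2>0$ and complex $|\xi|\le2u_2\sqrt N$, we obtain
$$
|R(\xi)|\le|\xi|^2/4,\qquad N^q|R(\xi)|\le C(|\xi|^3+|\xi|^{2q+2}).
$$
Moreover, $N^qR(\xi)\to\sum_j\eta_j(\mathrm i\xi)^j/j!$ locally uniformly. Thus $N^q\hat D$ and its derivative converge pointwise to the transform of the asserted limit and its derivative. For real $|\xi|\le u_2\sqrt N$, both are dominated by $Ce^{-\xi^2/5}$. For the derivative, this follows from Cauchy's estimate on discs of radius one.

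For the remaining frequencies, let $\phi_\mu$ be the characteristic function of $\mu$. The density of $X_1-X_2$ is bounded by $B$, so Plancherel's theorem gives
$$
\|T_u\|^4\le\operatorname{tr}\big((T_u^*T_u)^2\big)=\mathbb E\big|\phi_\mu(u(X_1-X_2))\big|^2\le\frac{2\pi B^2}{|u|}.
$$
The expectation is below one for $u\ne0$ and is jointly continuous in $(u,\mu)$. The set $\mathcal F_B$ is weakly compact. Hence $\|T_u\|\le\min(\theta,C|u|^{-1/4})$ for $|u|\ge u_2$, with $\theta<1$ depending only on $B$.

The characteristic function of $S$ is $\prod_s\langle T_u^{\ell_s}1,1\rangle$. It is bounded by $\|T_u\|^N$, and its derivative by $NB^2\|T_u\|^{N-1}$. The range $|\xi|>u_2\sqrt N$ therefore contributes an exponentially small amount to all three norms. ∎

## C Proof of Theorem 2.5

Suppose that $n^2d_{\rm W}(W,Z)$ is bounded along a subsequence. Apply Proposition 4.6 with $q=2$, $\tau_0=0$ and $\mu_n=\mu$. It gives $m_6<\infty$ and $K_3(0)=K_4(0)=K_5(0)=0$. By Lemma 2.1(i) and (3.2), $m_3=m_5=0$ and $m_4^2+6m_4-9=0$. This is (2.3).

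Under (2.3), formulas (2.2) and (3.2) give $\kappa_3(W)=\kappa_5(W)=0$ and
$$
N^2\kappa_4(W)=\eta_4:=-6k(a_*-1),\qquad N^2\kappa_6(W)\to\eta_6:=m_6^2+30a_*m_6-630a_*+705 .
$$
Put $D_\infty=-\varphi\,(\eta_4H_3/24+\eta_6H_5/720)$, so that $\|D_\infty\|_1=\Gamma_k(m_6)$. If $\mu\in\mathcal F_B$, Lemma 4.5 gives the asserted limit.

For general $\mu$ satisfying (2.3), apply Taylor's theorem to $\chi_1,\dots,\chi_8$ in (4.1), and bound the other terms by Lemma 4.1. Uniformly in $n$,
$$
\frac{\Psi(u)}N=\sum_{j=2}^6K_j(k/N)\frac{(\mathrm iu)^j}{j!}+o(u^6)\qquad(u\to0).
$$
So the Fourier transform of $N^2(F_W-\Phi)$ converges pointwise to that of $D_\infty$. Along any subsequence with bounded $L^1$ norms, this implies vague convergence. Lower semicontinuity of the norm gives $\liminf n^2d_{\rm W}(W,Z)\ge\Gamma_k(m_6)$.

Finally, $m_6\ge m_4^2$ by the Cauchy–Schwarz inequality. For every $b>a_*^2$, the construction in the proof of Theorem 2.2(i) gives a symmetric law in some $\mathcal F_B$ with $(m_4,m_6)=(a_*,b)$. The function $\Gamma_k$ is continuous and tends to infinity. It is positive, because $H_3$ and $H_5$ are linearly independent. This proves the formula for the optimal constant. ∎
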